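# Obtaining Near-Optimal Query Complexities for Weakly Convex Finite Sums through Lightweight Zeroth-Order Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider zeroth-order (ZO) minimization of an average of $n$ functions on $\mathbb R^d$, each $L$-smooth and $\sigma$-weakly convex, plus a convex regularizer. Let $\kappa=L/\sigma\le n$ and let $\Delta$ bound the initial gap. Gu et al. (2024) stated a query complexity that is additive in $n$ and $d$, up to a system error that does not vanish. We find an $\epsilon$-stationary point, with no system error, using
$$\tilde O\Big(nd+\big(\sqrt{n\kappa}+\min\{d\sqrt{n\kappa},\,n^{3/4}d^{5/4}\}+d\min\{\kappa,d^2\}\big)\frac{\sigma\Delta}{\epsilon^2}\Big)$$
function values. This improves on ZO simulation of known first-order methods by a factor that can reach $d$. For $\kappa\ge d^{5/2}\sqrt n$, the coefficient of $\epsilon^{-2}$ depends only logarithmically on the dimension. We also prove a lower bound for all randomized algorithms, which shows that the terms $nd$ and $\min\{d\sqrt{n\kappa},n^{3/4}d^{5/4}\}$ cannot be improved. The bounds match up to logarithms in an explicit range of parameters.

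## 1 Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$
The convex function $r$ is known. A query $(i,x)$ returns the exact value $f_i(x)$, and the *function query complexity* (FQC) counts these queries. Each $f_i$ is $L$-smooth and $\sigma$-weakly convex, and $F(x_0)-\inf F\le\Delta$. Throughout,
$$\kappa=\frac L\sigma,\qquad S=\frac{\sigma\Delta}{\epsilon^2},\qquad \mathcal Q=\min\{d\sqrt{n\kappa},\ n^{3/4}d^{5/4}\}.$$

Gu et al. (2024) reduce (1) to $O(S)$ strongly convex stages and solve each with random two-point estimators. Their stated FQC is $\tilde O((n+d\kappa)S)$, up to an error $O(\mu^2+G_*^2)$. Here $\mu$ is the smoothing parameter, and $G_*$ bounds the gradients of the smooth parts at the stage minimizers. The other methods in Table 1 have no $G_*$ error, but they pay a factor $d$ for each component gradient.

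**Table 1.** Coefficient of $S$ in the FQC for $\kappa\le n$. Logarithms and an additive $nd$ are omitted.

| Method | Coefficient of $S$ | Qualification |
|---|---|---|
| PROX-ZO-SPIDER (Ji et al., 2019) | $d\sqrt n\,\kappa$ | |
| Proximal point (Lan and Yang, 2019) with a ZO solver (Zhang and Tang, 2026, 2027) | $nd$ | |
| PAGE with coordinate differences (Condat and Richtárik, 2025) | $d\sqrt{n\kappa}$ | $r=0$; a Lyapunov value replaces $\Delta$ |
| AdaptRdct-NC (Gu et al., 2024) | $n+d\kappa$ | system error; see Remark 3 |
| **Theorem 4** | $\sqrt{n\kappa}+\mathcal Q+d\min\{\kappa,d^2\}$ | |
| **Theorem 5 (lower bound)** | $\mathcal Q$ | while $\mathcal QS\le nd^2$ |

We use random estimators for a different purpose. A few random differences measure the *norm* of a gradient difference, in any ellipsoidal norm. This lets us decide which gradients are worth $d$ queries. Weak convexity of the components implies that few of them are.

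**Novelties.**

- We give a reduction that tracks the proximal point of a slowly moving center. Gradient errors are measured on the sublevel sets of the stage objectives. In this geometry, the first absolute moments of gradient differences have bounds independent of $L$.
- We implement the reduction with two sampling procedures. The cost per stage is always $\tilde O(d\sqrt{n\kappa})$ and is polynomially smaller when $\sqrt{nd}\ll\kappa\ll n$. At $n=\kappa=d^5$ it is $\tilde O(d^5)$, while all earlier entries of Table 1 are at least $d^6$.
- We prove that the exponents in $n^{3/4}d^{5/4}$ are optimal.

## 2 Related Work

**Black-Box Reduction Techniques.** Stagewise regularization is developed by Lin et al. (2015) and Allen-Zhu and Hazan (2016), and in the ZO setting by Gu et al. (2024). Our stationarity measure is that of Davis and Drusvyatskiy (2019). The dyadic snapshots below are a form of nested variance reduction (Zhou et al., 2018). Using a distribution over iterates as a certificate follows Nemirovski et al. (2010).

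**Zeroth-Order Optimization.** Zhang and Tang (2026, 2027) obtain linear convergence without a $G_*$ error for strongly convex composite sums. Xia and Yuan (2026) prove an $\Omega(d\epsilon^{-2})$ bound for one function. Peng et al. (2026) prove the first-order bound $\Omega(n+\sqrt nL\Delta/\epsilon^2)$, which corresponds to $\kappa=1$. Our hard instance is a chain in the style of Carmon et al. (2020). It separates chain and workspace variables as Xia and Yuan do, and it spreads each hidden direction over all components as Peng et al. do. Its new feature is a hiding mechanism with little negative curvature that works for $d\ll n$.

**Row Sampling.** We borrow the $\ell_1$ Lewis weight iteration of Cohen and Peng (2015), the decreasing ridge sequence of Kapralov et al. (2014), and norm estimation by random projection (Spielman and Srivastava, 2011). The inner solver adapts online row sampling (Cohen et al., 2016) and the determinant argument of Hazan et al. (2007).

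## 3 Preliminaries

We write $\|u\|_V^2=u^\top Vu$. The letters $c,C$ denote positive absolute constants whose values may change. The notation $\tilde O$ hides powers of $\log(2nd(1+S)/\rho)$, where $\rho$ is the failure probability.

**Definition 1.** Let $\lambda=1/(2\sigma)$ and $F_\lambda(x)=\min_y\{F(y)+\sigma\|y-x\|^2\}$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla F_\lambda(x)\|\le\epsilon$.

If $y^*$ attains this minimum, then $\nabla F_\lambda(x)=2\sigma(x-y^*)\in\partial F(y^*)$.

### 3.1 Assumptions

**A1.** Each $\nabla f_i$ is $L$-Lipschitz.

**A2.** Each $f_i+\frac\sigma2\|\cdot\|^2$ is convex, where $L/n\le\sigma\le L$.

**A3.** The function $r$ is proper, closed and convex, and $F(x_0)-\inf F\le\Delta$.

A1 implies A2 with $\sigma=L$, and a modulus below $L/n$ can be increased to $L/n$. Gu et al. state weak convexity only for $f$. Their Lemma 7 and Appendix D, however, use convexity of every regularized component.

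Except in the lower bound, we rescale arguments and values so that $\sigma=1$ and $\epsilon=12$. Then $L=\kappa$ and $\Delta=144S$. The functions $h_i=f_i+\frac12\|\cdot\|^2$ are convex and $2\kappa$-smooth. Their average is $h$.

A small absolute constant $\delta$ is fixed in Appendix B. We then put $\Lambda=C_0\log(2nd(1+S)/\rho)$ with $C_0$ sufficiently large. Constants $C$ in the proofs do not depend on $\delta$ or $C_0$. "With high probability" means with failure probability at most $\mathrm{poly}(n,d,\Lambda)e^{-\Lambda}$, for a fixed polynomial.

### 3.2 ZO Gradient Estimation

Choose $\mu$ so that $\nu:=\kappa\mu\sqrt d\le e^{-\Lambda}$. An inverse polynomial $\mu$ suffices. The coordinate estimator
$$\hat\nabla h_i(x)=\sum_{j=1}^d\frac{h_i(x+\mu\mathbf e_j)-h_i(x)}{\mu}\,\mathbf e_j$$
is within $\nu$ of $\nabla h_i(x)$.

A *row* is a vector $A=\hat\nabla h_i(a')-\hat\nabla h_i(a)$, specified by $(i,a,a')$. *Reading* it costs $O(d)$ queries. Given a matrix $V\succeq I$ and a floor $\varphi\ge16\nu\sqrt d$, a *probe* costs $O(\Lambda)$ queries and returns, with high probability, a number $l$ such that
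$$\|A\|_{V^{-1}}+\varphi\le l\le4(\|A\|_{V^{-1}}+\varphi). \tag{2}$$
Lemma 4 constructs the probe. Every floor used below is at least $1/\mathrm{poly}(n,d,\Lambda)$ and is therefore admissible.

## 4 A Zeroth-Order Reduction Framework

The framework produces centers $x_s$ with $\|x_{s+1}-x_s\|=1/2$. Define
$$H_s(y)=F(y)+\|y-x_s\|^2-F_\lambda(x_s)=h(y)+\psi_s(y).$$
The function $\psi_s$ is $1$-strongly convex and is known up to an additive constant. Let $y_s^*$ minimize $H_s$, so that $H_s(y_s^*)=0$. Put
$$Y_s=\{y:H_s(y)\le1\},\qquad \mathcal K_s=Y_s-Y_s.$$
For a vector $e$ and a random vector $Z$, let
$$|e|_s=\sup_{u\in\mathcal K_s}|\langle e,u\rangle|,\qquad [Z]_s=\sup_{u\in\mathcal K_s}\mathbb E|\langle Z,u\rangle|.$$
The algorithm never computes these quantities.

**Definition 2 (Anchor).** A finitely supported distribution $\pi$ is an *$s$-anchor* if, for $a\sim\pi$ and an independent uniform index $i$,
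$$\|a-y_s^*\|\le7,\qquad \mathbb EH_s(a)\le1,\qquad [\nabla h_i(a)-\nabla h_i(y_s^*)]_s\le10.$$
We write $\nabla h(\pi)=\mathbb E\nabla h(a)$.

Let $p$ be a power of two and $J=1+\log_2p$. The framework uses three subroutines.

- **Reset** returns an $s$-anchor $\pi_s$ and a vector $g_s$ with $\|g_s-\nabla h(\pi_s)\|\le\delta/(3J)$.
- **Solve** receives an $(s-1)$-anchor $\pi$ and a vector $g$ with $|g-\nabla h(\pi)|_s\le\delta$. It returns an $s$-anchor.
- **Diff** receives anchors $\pi_{s-k},\pi_s$ and estimates $\nabla h(\pi_s)-\nabla h(\pi_{s-k})$. Its error $e$ satisfies $|e|_{s'}\le\delta/J$ for $s\le s'\le s+k$, however the later steps are directed.

**Algorithm 1 (TrackRdct-NC).** For $s=0,1,\dots$:

1. If $p$ divides $s$, obtain $(\pi_s,g_s)$ from Reset.
2. Otherwise set $\pi_s=\mathrm{Solve}(\pi_{s-1},g_{s-1})$ and $g_s=g_{s-k}+\mathrm{Diff}(\pi_{s-k},\pi_s)$, where $k$ is the largest power of two dividing $s$.
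3. Let $\bar y_s$ be the mean of $\pi_s$. If $\|\bar y_s-x_s\|\le4$, output $x_s$. Otherwise set $x_{s+1}=x_s+\frac{\bar y_s-x_s}{2\|\bar y_s-x_s\|}$.

**Theorem 1.** *Assume A1–A3. Suppose the subroutines meet these specifications at costs $\mathcal C_{\rm R}$, $\mathcal C_{\rm S}$ and $\mathcal C_{\rm D}(k)$. Then Algorithm 1 outputs an $\epsilon$-stationary point with FQC at most*
$$\mathcal C_{\rm R}+144S\Big(\frac{\mathcal C_{\rm R}}p+\mathcal C_{\rm S}+\sum_{k=2^j<p}\frac{\mathcal C_{\rm D}(k)}k\Big).$$

## 5 Lightweight Variance Reduced ZO Proximal Algorithms

### 5.1 The Subroutines

For Reset we use ProxSVRG (Xiao and Zhang, 2014), at cost $\tilde O(nd)$; see Lemma 5. Solve probes every sampled row and reads only some of them.

**Algorithm 2 (Solve).** Let $y_1$ be the mean of $\pi$, and let $\mathcal B$ be the closed ball of radius $4$ around $y_1$. Set
$$m=\Big\lceil\frac{\kappa\Lambda}{\delta^2}\Big\rceil,\qquad \theta=\frac{\delta^3\sqrt m}{d\Lambda},\qquad \omega=\frac{\delta^4}{d\Lambda},\qquad V_1=\frac\kappa\delta I.$$
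For $t=1,\dots,m$:

1. Draw $i$ uniformly and $a\sim\pi$. Probe $A_t=\hat\nabla h_i(y_t)-\hat\nabla h_i(a)$ with matrix $V_t$ and floor $\theta/m$, obtaining $l_t$.
2. Draw $\xi_t\sim\mathrm{Bernoulli}(q_t)$, where $q_t=\min\{1,l_t/\theta\}$. Read $A_t$ if $\xi_t=1$.
3. Set $\tilde A_t=\xi_tA_t/q_t$, $V_{t+1}=V_t+\omega\xi_tA_tA_t^\top/l_t^2$, and
$$y_{t+1}=\arg\min_{y\in\mathcal B}\Big\{\langle g+\tilde A_t,y\rangle+\psi_s(y)+\tfrac12\|y-y_t\|_{V_{t+1}}^2\Big\}.$$

Return the uniform distribution on $y_1,\dots,y_m$.

**Theorem 2.** *With high probability, Algorithm 2 meets the specification of Solve with $\mathcal C_{\rm S}=\tilde O(\kappa+d\min\{\kappa,d^2\})$.*

**Algorithm 3 (Diff).** Let $R=\lceil\Lambda^5\rceil$.

1. If $\kappa k^2\le n$, draw $b=R\lceil\kappa k^2\rceil$ independent uniform indices. Otherwise list every index $R$ times, so that $b=Rn$.
2. For each listed index $i$, independently draw $a\sim\pi_{s-k}$ and $a'\sim\pi_s$. These triples specify rows $A_1,\dots,A_b$.
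3. If $\kappa\le dk^2$, read all rows and return their mean. Otherwise estimate the mean by Lewis weight sampling (Lemma 2), with accuracy $\eta=(k\Lambda)^{-2}$.

**Theorem 3.** *For $k<p\le n$, Algorithm 3 meets the specification of Diff with high probability, and*
$$\mathcal C_{\rm D}(k)=\tilde O\big(\min\{\kappa k^2,n\}+d\min\{\kappa k^2,dk^4\}\big).$$

### 5.2 Applying the Reduction Framework

**Theorem 4 (Main result).** *Under A1–A3, an $\epsilon$-stationary point of (1) can be found with probability at least $1-\rho$ and FQC*
$$\tilde O\Big(nd+\big(\sqrt{n\kappa}+\mathcal Q+d\min\{\kappa,d^2\}\big)S\Big).$$

*Proof.* Let $p$ be the largest power of two not exceeding $\max\{\sqrt{n/\kappa},(n/d)^{1/4}\}$. Then $nd/p\le2\mathcal Q$. For $k\le p$,
$$\min\{\kappa k,n/k\}\le\sqrt{n\kappa},\qquad d\min\{\kappa k,dk^3\}\le nd/p.$$
Substitute these bounds and $\kappa\le\sqrt{n\kappa}$ into Theorem 1. Each of the $O(1+S)$ calls succeeds with high probability, given success of the earlier calls. A union bound makes the total failure probability at most $\rho$. We stop any run that exceeds the budget. ∎

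**Remark 1.** If $n\ge d^5$, the FQC is $\tilde O(nd+nS)$. After the initial cost, this attains the additive rate sought by Gu et al., without its $d\kappa$ term or its system error. If $d^{5/2}\sqrt n\le\kappa\le n$, the FQC is $\tilde O(nd+\sqrt{nL\sigma}\,\Delta/\epsilon^2)$.

**Remark 2.** The same FQC gives a point with a small subgradient. Run Reset at the final center to obtain $a$ with $\|a-y_s^*\|\le1/(2\kappa)$. Let $a^+=\mathrm{Prox}_{\psi_s/(2\kappa)}(a-\hat\nabla h(a)/(2\kappa))$. Nonexpansiveness gives $\|a^+-y_s^*\|\le1/\kappa$. Hence the vector
$$\nabla h(a^+)-\hat\nabla h(a)+2\kappa(a-a^+)-2(a^+-x_s)\in\partial F(a^+)$$
has norm $O(1)$, which is $O(\epsilon)$ in the original units.

## 6 Lower Bound

**Theorem 5.** *There are absolute constants $c,C$ with the following property. Let $1\le\kappa\le n$, $S\ge C$, $\ell=\lceil C\log(2nd)\rceil$ and $d\ge2\ell$. Suppose a randomized algorithm uses at most $T$ queries and finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying A1–A3 with $r=0$. Then*
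$$T\ge c\min\big\{nd+\ell^{-1/4}\mathcal QS,\ nd^2/\ell\big\}.$$

**Corollary 1.** *Under the parameter conditions of Theorem 5, suppose $\mathcal QS\le nd^2$. If either $\kappa\le\sqrt{nd}$ or $d^{7/3}\le n\le d^5$, the optimal FQC is $\tilde\Theta(nd+\mathcal QS)$.*

Indeed, in both cases $\sqrt{n\kappa}$ and $d\min\{\kappa,d^2\}$ are at most $\mathcal Q$.

**Remark 3.** For $r=0$ one has $G_*=0$. Taking $\kappa=1$ and $n=d$ in Theorem 5 shows that the bound $\tilde O((n+d)/\epsilon^2)$ of Gu et al. cannot hold in the stated generality. Their Appendix C treats the snapshot estimator as conditionally unbiased at every inner step, although it is drawn once per epoch and the iterates depend on it.

## 7 Conclusion

For weakly convex finite sums, cheap norm estimates can remove the factor $d$ from the accuracy-dependent cost. The resulting complexity is optimal up to logarithms in the range of Corollary 1. We have not shown that the terms $\sqrt{n\kappa}$ and $d\min\{\kappa,d^2\}$ are necessary when they exceed $\mathcal Q$, and the lower bound saturates near $nd^2$. Our results concern the non-convex theorem of Gu et al. and count queries only. In particular, Algorithm 2 needs variable-metric proximal steps, which cost more arithmetic than ordinary ones.

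## Appendix A: Proof of Theorem 1

We first record the geometry used in all upper bounds. Let
$$D_i(y,a)=h_i(y)-h_i(a)-\langle\nabla h_i(a),y-a\rangle\ge0,\qquad D=\frac1n\sum_iD_i.$$
Optimality of $y_s^*$, strong convexity of $\psi_s$ and smooth convexity of $h_i$ give
$$\tfrac12\|y-y_s^*\|^2+D(y,y_s^*)\le H_s(y),\qquad \mathbb E_i\|\nabla h_i(y)-\nabla h_i(y_s^*)\|^2\le4\kappa H_s(y). \tag{3}$$
In particular, every $u\in\mathcal K_s$ has norm at most $3$. Contracting towards $y_s^*$ shows that
$$y-y'\in\max\{1,H_s(y),H_s(y')\}\,\mathcal K_s. \tag{4}$$
Direct expansion gives
$$\langle\nabla h_i(a')-\nabla h_i(a),y-y'\rangle=D_i(y,a)-D_i(y',a)-D_i(y,a')+D_i(y',a'). \tag{5}$$

**Lemma 1.** *Let $|s-t|\le k$ with $k\ge1$. Then $\|y_s^*-y_t^*\|\le k$ and $H_t\le2H_s+k^2$. If $\pi$ is a $t$-anchor and $Z=\nabla h_i(a)-\nabla h_i(y_s^*)$ with $a\sim\pi$ and $i$ uniform, then*
$$[Z]_s\le38k^2,\qquad \mathbb E\|Z\|^2\le16\kappa k^2,\qquad \|Z\|\le16\kappa k.$$

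*Proof.* The function $P=F+\|\cdot\|^2$ is $1$-strongly convex, so its conjugate $P^*$ is $1$-smooth. We have $y_s^*=\nabla P^*(2x_s)$ and $H_s(y)=P(y)+P^*(2x_s)-\langle2x_s,y\rangle$. Since $\|2x_s-2x_t\|\le k$, the first claim follows. Moreover,
$$H_t(y)\le H_s(y)+k\|y-y_s^*\|+k^2/2\le2H_s(y)+k^2.$$

Split $Z$ into $\nabla h_i(a)-\nabla h_i(y_t^*)$ and $\nabla h_i(y_t^*)-\nabla h_i(y_s^*)$. By (4), $\mathcal K_s\subseteq(2+k^2)\mathcal K_t$, so the first part contributes at most $10(2+k^2)$ to $[Z]_s$. By (5) and (3), the second contributes at most $2+2(2+k^2)$. The same split gives the other two bounds, using (3), $H_t(y_s^*)\le k^2$ and smoothness. ∎

*Proof of Theorem 1.* We check inductively that Solve receives valid input. Unroll the definition of $g_s$ along $s=s_0>s_1>\cdots$ until a multiple of $p$ is reached. The lags $k_j=s_j-s_{j+1}$ are strictly increasing powers of two below $p$. Therefore $s+1-s_j\le k_j$. Each of the at most $J-1$ Diff errors is thus at most $\delta/J$ in $|\cdot|_{s+1}$, and so is the Reset error. It follows that $|g_s-\nabla h(\pi_s)|_{s+1}\le\delta$.

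Since $\pi_s$ is an anchor, $\|\bar y_s-y_s^*\|\le\sqrt2$. If the algorithm stops, then $\|\nabla F_\lambda(x_s)\|\le2(4+\sqrt2)\le12$. Otherwise
$$F_\lambda(x_{s+1})\le F(y_s^*)+\|y_s^*-x_{s+1}\|^2\le F_\lambda(x_s)-(4-\sqrt2)+\tfrac14\le F_\lambda(x_s)-1.$$
So the last stage has index at most $\Delta=144S$. There are at most $1+144S/p$ resets and at most $144S/k$ calls to Diff with lag $k$. ∎

## Appendix B: Proof of Theorem 2

Condition on the input and drop the subscript $s$. For the analysis, replace any probe output that violates (2) by a valid one. With high probability this does not change the run. Let $\mathbb E_t$ denote expectation given the history before step $t$, and put $e=g-\nabla h(\pi)$.

Lemma 1 gives $H(y_1)\le3$ and $\|y_1-y^*\|\le1+\sqrt2$. Hence $Y\subseteq\mathcal B$, and $\mathcal B$ lies within distance $7$ of $y^*$. For $y\in Y$ define
$$G_t=H(y_t)+D(y,y_t),\qquad U_t=\|y_t-y\|_{V_t}^2,\qquad \Sigma_T=m+\sum_{t\le T}G_t\quad(T\le m).$$
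Up to an error of norm $2\nu$, the row $A_t$ equals $\nabla h_i(y_t)-\nabla h_i(y^*)-Z$, where $Z$ is as in Lemma 1 with $k=1$. Thus (3)–(5) yield
$$\|A_t\|\le C\kappa,\qquad \mathbb E_t\|A_t\|^2\le C\kappa(1+H(y_t)),\qquad \mathbb E_t|\langle A_t,y_t-y\rangle|\le C(1+G_t). \tag{6}$$

**Step 1: the number of reads.** If $\|A_t\|_{V_t^{-1}}<\theta/m$, then $q_t\le8/m$. With high probability at most $C\Lambda$ such rows are read. Every other read has $l_t\le8\|A_t\|_{V_t^{-1}}$, so it multiplies $\det V_t$ by at least $1+\omega/64$. Since $l_t\ge\theta/m$,
$$\det V_{m+1}/\det V_1\le(1+C\kappa^2m^3\omega/\theta^2)^d\le e^{Cd\Lambda}.$$
Consequently
$$\sum_t\xi_t\le Cd\Lambda/\omega=Cd^2\Lambda^2/\delta^4. \tag{7}$$
There are also at most $m$ reads and exactly $m$ probes. This proves the query bound.

**Step 2: a pathwise inequality.** Let $\tilde\psi=\psi+\langle g,\cdot\rangle$ and $X_t=\omega\xi_t\langle A_t,y_t-y\rangle^2/l_t^2$. Optimality of $y_{t+1}$ and Young's inequality give
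$$\langle\tilde A_t,y_t-y\rangle+\tilde\psi(y_{t+1})-\tilde\psi(y)\le\tfrac12\big(U_t-U_{t+1}+X_t+\|\tilde A_t\|_{V_t^{-1}}^2\big).$$
Up to a constant, $\tilde\psi=H-D(\cdot,y^*)+\langle e+\mathbb EZ,\cdot\rangle$. For every iterate $y'$, (4) therefore implies
$$\tilde\psi(y_1)-\tilde\psi(y')\le3-H(y')+C\kappa+\delta(3+H(y'))\le C\kappa.$$
Also $U_1\le16\kappa/\delta\le16\delta m$. Summing over $t\le T$ gives
$$\sum_{t\le T}\big[\langle\tilde A_t,y_t-y\rangle+\tilde\psi(y_t)-\tilde\psi(y)\big]+\tfrac12U_{T+1}\le C\delta m+\tfrac12\sum_{t\le T}\big(X_t+\|\tilde A_t\|_{V_t^{-1}}^2\big). \tag{8}$$
The vector $\mathbb E_tA_t+g$ is within $2\nu$ of $\nabla h(y_t)+e$. Using (4) again,
$$\langle\mathbb E_tA_t,y_t-y\rangle+\tilde\psi(y_t)-\tilde\psi(y)\ge G_t-H(y)-C\delta(1+G_t). \tag{9}$$

**Step 3: four error terms.** Fix a $1/(16\kappa)$-net $\mathcal N\subseteq Y$ containing $y^*$, of size at most $(C\kappa)^d$. We show that, with high probability, each sum below has absolute value at most $C\delta\Sigma_T$ for all $T\le m$ and $y\in\mathcal N$.

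(a) *The sum $\sum\langle\zeta_t,y_t-y\rangle$, where $\zeta_t=A_t-\mathbb E_tA_t$.* Write it as $\sum\langle\zeta_t,y_t-y^*\rangle+\langle\sum\zeta_t,y^*-y\rangle$. Neither martingale depends on $y$. Apply Fact 1 to both, with $\eta=\delta/(C\kappa)$ and $x=\Lambda$. By (6), the total is at most $C\delta\Sigma_T+C\kappa\Lambda/\delta$, and $\kappa\Lambda/\delta\le\delta m$.

(b) *The sum $\sum\|\tilde A_t\|_{V_t^{-1}}^2$.* Considering $q_t=1$ and $q_t<1$ separately bounds each term by $\delta\|A_t\|^2/\kappa+\theta^2\xi_t$. By Fact 1 and (6), the first parts sum to at most $C\delta\Sigma_T+C\delta\kappa\Lambda$. By (7), the second parts sum to at most $C\delta^2m$. No union bound over $y$ is needed.

(c) *The sum $\sum\mathbf 1\{U_t\le4m\}\langle\tilde A_t-A_t,y_t-y\rangle$.* A term vanishes if $q_t=1$. Otherwise $|\langle A_t,y_t-y\rangle|/q_t\le\theta\sqrt{U_t}$. The terms are thus martingale differences bounded by $B=2\theta\sqrt m$, with conditional variance at most $CB(1+G_t)$ by (6). Apply Fact 1 with $\eta=\delta/B$ and $x=Cd\Lambda$, which allows a union bound over $\mathcal N$. The result is
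$$C\delta\Sigma_T+C\theta\sqrt m\,d\Lambda/\delta=C\delta\Sigma_T+C\delta^2m.$$

(d) *The sum $\sum\mathbf 1\{U_t\le4m\}X_t$.* Each term lies in $[0,4\omega m]$. Since $q_t\le l_t/\theta$, its conditional mean is at most
$$\frac{2\omega\sqrt m}{\theta}\,\mathbb E_t|\langle A_t,y_t-y\rangle|\le C\delta(1+G_t).$$
Fact 1 with $x=Cd\Lambda$ bounds the sum by $C\delta\Sigma_T+C\delta^4m$.

**Step 4: the anchor property.** Fix $y\in\mathcal N$. If $U_1,\dots,U_T\le4m$, then (8), (9) and Step 3 give
$$\sum_{t\le T}G_t+\tfrac12U_{T+1}\le mH(y)+C\delta\Sigma_T.$$
Choose $\delta\le1/4$ so that $C\delta\le1/2$. Then
$$\sum_{t\le T}G_t+U_{T+1}\le m(2H(y)+1)\le3m.$$
Since $U_1\le4m$, induction extends this inequality to $T=m$.

Taking $y=y^*$ gives $\frac1m\sum_tH(y_t)\le1$. For all $y\in\mathcal N$ we get $\frac1m\sum_tD(y,y_t)\le3$. This function of $y$ is $16\kappa$-Lipschitz on $\mathcal B$, so it is at most $4$ on $Y$. For $a$ drawn from the output, (5) and (3) now give
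$$[\nabla h_i(a)-\nabla h_i(y^*)]_s\le4+4+1+1=10.$$
The output is therefore an $s$-anchor. ∎

## Appendix C: Proof of Theorem 3

**Lemma 2.** *Let $A_1,\dots,A_b$ be rows with a known norm bound $B\ge1$, where $b,B\le\mathrm{poly}(n,d,\Lambda)$. Let $0<\eta\le1$. Using $\tilde O(b)$ probes and $\tilde O(d/\eta^2)$ reads, one can compute $\hat A$ such that, with high probability, for all $u\in\mathbb R^d$,*
$$\Big|\Big\langle\hat A-\frac1b\sum_jA_j,u\Big\rangle\Big|\le\eta\Big(\frac1b\sum_j|\langle A_j,u\rangle|+\|u\|\Big).$$

*Proof.* If $b\le d$, read every row. Otherwise define
$$w_j(V)=\|A_j\|_{V^{-1}}+\frac1b,\qquad T_\gamma(V)=\gamma I+\sum_j\frac{A_jA_j^\top}{w_j(V)}.$$
Write $V\approx_\alpha V'$ if $V/\alpha\preceq V'\preceq\alpha V$. This relation implies $T_\gamma(V)\approx_{\sqrt\alpha}T_\gamma(V')$. Call $V\succeq I$ *$\gamma$-balanced* if $V\approx_{32}T_\gamma(V)$.

Suppose $V$ is $\gamma$-balanced, and abbreviate $T=T_\gamma(V)$ and $w_j=w_j(V)$. Taking a trace gives $\sum_j\|A_j\|_{T^{-1}}^2/w_j\le d$. Hence $\sum_j(w_j-1/b)^2/w_j\le32d$, and so $\sum_jw_j\le34d$. Probe all rows with floor $1/b$ and normalize the answers. The resulting probabilities satisfy
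$$q_j\ge\frac{w_j}{136d},\qquad\text{and also}\qquad\|A_j\|_{T^{-1}}\le6w_j. \tag{10}$$

*Finding a balanced matrix.* For a power of two $\gamma\ge b^2B^2$, the matrix $\gamma I$ is $\gamma$-balanced. Given a $\gamma$-balanced $V$ with $\gamma\ge2$, sample and read $\lceil Cd\Lambda\rceil$ rows according to $q$. Let $V'$ be the average of the sampled matrices $\gamma I+A_jA_j^\top/(w_jq_j)$. The weight $w_j$ is known exactly once $A_j$ is read.

These matrices have mean $T$ and are at most $CdT$ by (10). Fact 3 gives $V'\approx_2T$, and hence $V'\approx_{64}V$. Therefore
$$T_{\gamma/2}(V')\approx_2T_\gamma(V')\approx_8T\approx_2V',$$
so $V'$ is $\gamma/2$-balanced. After $O(\Lambda)$ rounds we have a $1$-balanced matrix.

*Estimating the mean.* With this matrix, sample and read $\lceil Cd\Lambda/\eta^2\rceil$ rows according to $q$. Let $b\hat A$ be the average of the vectors $A_j/q_j$, and put $e=b\hat A-\sum_jA_j$.

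For a fixed $z$ with $\|z\|_T\le6$, (10) bounds both the absolute value and the second moment of $\langle A_j,z\rangle/q_j$ by $Cd$. Fact 1 gives $|\langle e,z\rangle|\le\eta$ with high probability. Apply this to the $b+d$ vectors $z_j=T^{-1}A_j/w_j$ and $T^{-1}\mathbf e_1,\dots,T^{-1}\mathbf e_d$. Every $u$ satisfies
$$u=T^{-1}Tu=T^{-1}u+\sum_j\langle A_j,u\rangle z_j.$$
Hence $|\langle e,u\rangle|\le\eta(\sqrt d\|u\|+\sum_j|\langle A_j,u\rangle|)$. Divide by $b>d$. ∎

*Proof of Theorem 3.* Let $A$ be a row with $i$ uniform, $a\sim\pi_{s-k}$ and $a'\sim\pi_s$. The rows $A_j$ are independent, and their laws average to the law of $A$. By Lemma 1, their norms are at most $C\kappa k$. Put $W_j=A_j-\mathbb EA_j$.

If the indices are sampled, Lemma 1 lets us apply Fact 2 with $v=C\kappa k^2$ and $B=C\kappa k$. If all indices are listed, compare a row with index $i$ to the fixed vector $\nabla h_i(y_s^*)-\nabla h_i(y_{s-k}^*)$. Definition 2 and (3) then allow $v=B=C\kappa\le Cn$. In both cases, with high probability,
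$$\Big\|\frac1b\sum_jA_j-\mathbb EA\Big\|\le\frac C{\Lambda^2},\qquad \frac1b\sum_j|\langle A_j,u\rangle|\le3\,\mathbb E|\langle A,u\rangle|+C\|u\|\quad\text{for all }u.$$
The second bound uses $|\langle A_j,u\rangle|\le|\langle\mathbb EA_j,u\rangle|+|\langle W_j,u\rangle|$ and $\mathbb E|\langle W_j,u\rangle|\le2\mathbb E|\langle A_j,u\rangle|$.

The mean $\mathbb EA$ is within $2\nu$ of the target. By Lemma 2, the total error $e$ satisfies
$$|\langle e,u\rangle|\le C\Lambda^{-2}\big(k^{-2}\mathbb E|\langle A,u\rangle|+\|u\|\big)\quad\text{for all }u.$$
For $s\le s'\le s+k$, both anchors are within $2k$ stages of $s'$. Lemma 1 gives $[A]_{s'}\le Ck^2$ for every possible $x_{s'}$. Thus $|e|_{s'}\le C\Lambda^{-2}\le\delta/J$.

Finally, $b=\tilde O(\min\{\kappa k^2,n\})$, and the number of reads is $\tilde O(\min\{\kappa k^2,dk^4\})$. ∎

## Appendix D: Proof of Theorem 5

Notation in this appendix is local, and the starting point is $0$.

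### Construction

Let $1\le K\le d/(2\ell)$ be an integer and $d'=d-K\ell\ge d/2$. Write $x=(x^1,\dots,x^K,w)$ with $x^k\in\mathbb R^\ell$ and $w\in\mathbb R^{d'}$. Set
$$p=3\max\{\sqrt{n/\kappa},(n\ell/d)^{1/4}\},\qquad \beta=\sqrt n/p^2,\qquad \tau=\beta\sqrt{\ell/d'}.$$
Then $p\ge3$ and $\tau\le\min\{\beta,1/4\}$.

*Link* $k$ consists of a uniform unit vector $u_k\in\mathbb R^\ell$ and vectors $z_{k,1},\dots,z_{k,n}\sim N(0,I/d')$. All these vectors are independent. Put $v_k=n^{-1/2}\sum_iz_{k,i}$. With probability at least $0.95$, the following hold for all indices:

- $\|v_k\|\in[0.95,1.05]$;
- the matrices $[v_1,\dots,v_K]$ and $[z_{1,i},\dots,z_{K,i}]$ have operator norm at most $2$;
- $\beta|\langle z_{j,i},v_k\rangle|\le1$.

The first two are standard Gaussian norm bounds, since $d'\ge K\ell$. For the third, write $z_{j,i}=v_j/\sqrt n+z'$, where $z'$ is Gaussian, independent of all $v_k$, and has covariance at most $I/d'$. The first part contributes at most $1.05^2/p^2$. The second exceeds $\tau\|v_k\|$ with probability at most $2e^{-\ell/2}$. Call the links *regular* when all three properties hold.

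Choose nonnegative, nondecreasing $C^2$ functions with first and second derivatives bounded by absolute constants, as follows:

- $\Gamma=0$ on $(-\infty,1]$ and $\Gamma=1$ on $[2,\infty)$;
- $\Phi\le C$, and $\Phi'=2$ on $[-2,1]$;
- $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[1,2p]$, and $\chi\le3p$.

Define
$$N_k=\sqrt{1+\|x^k\|^2},\qquad y_k=2\langle u_k,x^k\rangle-N_k,\qquad \Gamma_k=\Gamma(y_k/p),\qquad P_k=\Gamma\Big(\frac{4\langle v_k,w\rangle}{\sqrt{1+\|w\|^2}}\Big),$$
with $\Gamma_0=1$ and $\Gamma_{K+1}=0$. Each $y_k$ is $3$-Lipschitz in $x$ and equals $-1$ at the origin.

On $\mathbb R^{K+1}$ let $\Psi(a)=\max_\theta\{\langle\theta,a\rangle-\frac12\|\theta\|^2\}$, where $\theta$ ranges over the probability simplex. This function is convex, nondecreasing and $1$-smooth, and $\nabla\Psi$ is the projection onto the simplex. A coordinate at least $1$ below the maximum receives weight zero and can be deleted without changing $\Psi$.

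Let $M(t)$ equal $0$ for $t\le1$, $(t-1)^2/2$ on $[1,2]$, and $t-3/2$ for $t\ge2$. Define vectors $a(y)$ and $b_i(w)$ by
$$a_0=0,\qquad a_k=8\Gamma_{k-1}(1-\Gamma_k)-4,\qquad b_{i,0}=M(\tau\|w\|),\qquad b_{i,k}=-\beta\langle z_{k,i},w\rangle.$$
The components are
$$f_i(x)=\sum_{k=1}^K\big[N_k-C_1\chi(y_k)-(\Gamma_{k+1}+P_k)\Phi(y_k)\big]+C_2R_i(y,w), \tag{11}$$
$$R_i(y,w)=\tfrac12\|w\|^2+p^2\big[\Psi(a+b_i)-\Psi(a)\big].$$

**Lemma 3.** *There are absolute constants $C_1,C_2,C_3\ge1$ such that, for regular links:*

1. *each $f_i$ is $C_3$-weakly convex and $C_3\kappa$-smooth;*
2. *$f(0)-\inf f\le C_3pK$;*
3. *$\|\nabla f(x)\|\le1/4$ implies $y_K>2p$.*

*Proof.* (1) At any $w$, at most $64$ of the $P_k$ have argument at least $1$. Hence $\sum_kP_k\Phi(y_k)$ has gradient and Hessian bounded by absolute constants. The other terms of the sum in (11) have a block tridiagonal Hessian with bounded blocks.

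When $y_k\ge p$ we have $N_k\ge p$, so $\|\nabla^2y_k\|\le1/p$. Thus each $a_k$ is $C/p^2$-smooth in $x$, and the Jacobian of $a$ has norm at most $C/p$. It follows that $p^2\Psi(a)$ is $C$-smooth.

The coordinates of $b_i$ are convex. So $p^2\Psi(a+b_i)$ is a maximum of $C$-weakly convex functions and is itself $C$-weakly convex. The Jacobian of $b_i$ has norm at most $2\beta+\tau$, and $b_{i,0}$ is $\tau^2$-smooth. The smoothness constant of $p^2\Psi(a+b_i)$ is therefore at most
$$Cp^2(1/p+\beta)^2\le C(1+n/p^2)\le C\kappa.$$

(2) Let $R=\frac1n\sum_iR_i$ and $\theta=\nabla\Psi(a)$. Convexity of $\Psi$ gives, for all $(y,w)$,
$$R(y,w)\ge\tfrac12\|w\|^2-\sum_{k\ge1}\theta_k\langle v_k,w\rangle\ge-1. \tag{12}$$
Since $f(0)=K$ and $\chi\le3p$, the gap bound follows.

(3) Suppose $\|\nabla f(x)\|\le1/4$. Choose $C_2$ so large that the $w$-gradient forces $\|\nabla_wR\|\le1/10$. The function $R(y,\cdot)$ is $1$-strongly convex and vanishes at $0$, so $R(y,w)\le1/200$.

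As a function of a free variable $y\in\mathbb R^K$, $R$ is $C$-smooth. Together with (12), this gives $\|\nabla_yR\|\le C$ at our point. Moreover, $\partial_{y_k}R=0$ unless $y_k\in[p,2p]$.

Let $\phi_k=-\partial f/\partial y_k$, holding $N_k$ and $w$ fixed. For $C_1$ large enough, $\phi_k\ge0$. In addition, $\phi_k\ge2$ in each of these cases:

- $y_k\in[1,2p]$;
- $y_k\in[-2,1]$ and $\Gamma_{k+1}+P_k\ge1$.

The block gradient is
$$\nabla_{x^k}f=x^k/N_k-\phi_k(2u_k-x^k/N_k).$$
Its inner product with $u_k$ is at most $1-\phi_k$, so both cases are impossible. If $y_k\le-2$, then $\|x^k\|\ge1/3$ and
$$\langle x^k,\nabla_{x^k}f\rangle=\|x^k\|^2/N_k-\phi_k(y_k+1/N_k)\ge\|x^k\|^2/N_k.$$
This would give $\|\nabla f\|\ge1/\sqrt{10}>1/4$, which is also impossible.

Hence every $y_k$ lies in $(-2,1)\cup(2p,\infty)$, and $y_{k+1}>2p$ implies $y_k>2p$. Suppose $y_K<1$, and let $k$ be the first index with $y_k<1$. Then $a_k=4$, and $a_j=-4$ for every other $j\ge1$.

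At $w=v_k$, regularity gives $\nabla\Psi(a+b_i)=\mathbf e_k$ for every $i$. Therefore $\nabla_wR(y,v_k)=0$. By strong convexity, our point has $\|w-v_k\|\le1/10$, which implies $P_k=1$. This is the second excluded case. ∎

If $\|\nabla F_\lambda(x)\|\le1/4$ with $\sigma=C_3$, then the proximal point of $x$ satisfies the hypothesis of part 3 and lies within $1/8$ of $x$. Thus
$$\|\nabla F_\lambda(x)\|\le1/4\quad\Longrightarrow\quad y_K(x)>0. \tag{13}$$

### Counting queries

Fix the algorithm's random seed. Treat its output as query $T+1$, repeated indefinitely. A query $(i,x)$ *opens* link $k$ if $\langle v_k,w\rangle>\|w\|/4$. It is *$k$-lucky* if one of the following holds:

- $\langle u_j,x^j\rangle>\|x^j\|/2$ for some $j\ge k$;
- it opens some link $j>k$;
- $\beta|\langle z_{j,i},w\rangle|>\tau\|w\|$ for some $j>k$.

Suppose a query neither opens link $k$ nor is $k$-lucky. Then $y_j<0$ and $\chi(y_j)=\Gamma_j=P_j=0$ for $j\ge k$. For $j>k$ we have $a_j=-4$ and
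$$a_j+b_{i,j}\le\tau\|w\|-4\le b_{i,0}-1,$$
so these coordinates can be deleted from both $\Psi$ terms. The resulting *truncated formula* for $f_i(x)$ depends only on the query, links $1,\dots,k-1$, and the number $\langle z_{k,i},w\rangle$.

Simulate the algorithm in phases $k=1,\dots,K$. In phase $k$, answer with the truncated formula until a query opens link $k$. Pass that query, unanswered, to phase $k+1$.

The simulation through phase $k$ is independent of $u_k$ and of all later links. By Gaussian and spherical tail bounds, a given query occurs in phase $k$ and is $k$-lucky with probability at most $4Ke^{-\ell/32}$. For $T\le nd^2$, a union bound shows that with probability at least $0.95$ this happens to none of the first $T+1$ queries. On that event, their simulated answers are the true ones.

Let $t=\lceil nd'/2000\rceil$. We claim that a phase ends within its first $t$ queries with probability at most $1/20$. Condition on the earlier links, and consider the continuation that keeps using the truncated formula regardless of openings. It agrees with the phase up to the first opening.

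This continuation can be run from the measurements $\langle z_{k,i},w\rangle$. After orthogonalization within each index $i$, each measurement reveals at most one new Gaussian coordinate of one $z_{k,i}$. The conditional mean $\bar v_j$ of $v_k$ after $j$ measurements is therefore a martingale with $\mathbb E\|\bar v_j\|^2\le j/(nd')$. Given these measurements, $v_k-\bar v_j$ is a centered Gaussian with covariance at most $I/d'$.

Query $j+1$ can open the link only if $\|\bar v_j\|\ge1/8$ or $\langle v_k-\bar v_j,w\rangle>\|w\|/8$. Doob's inequality and a union bound give total probability at most
$$\frac{64(t-1)}{nd'}+te^{-d'/128}\le\frac1{20}. \tag{14}$$
This proves the claim.

By Markov's inequality, with probability at least $0.9$ fewer than $K/2$ phases end this early. The simulation then answers at least $Kt/2$ queries. So if $T+1\le Kt/2$, then with probability at least $0.8$ the links are regular and the true output has $y_K<0$. By (13), the algorithm fails. Averaging over the seed shows that $T\ge cKnd$ is necessary.

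The instance has $\sigma=C_3$, $L=C_3\kappa$, $\epsilon=1/4$ and gap at most $C_3pK$. It rescales to the given parameters whenever $16C_3^2pK\le S$. Take
$$K=\big\lfloor\min\{S/(16C_3^2p),\ d/(2\ell)\}\big\rfloor.$$
Since $nd/p\ge\mathcal Q/(3\ell^{1/4})$, the theorem follows if $K\ge1$.

If $K=0$, then $S\le Cp$, and it suffices to prove $T\ge cnd$. Take $d'=d$ and $f_i(w)=\frac12\|w\|^2-\sqrt n\langle z_{1,i},w\rangle$, with $\sigma=1$ and $\epsilon=1/20$. When $\|v_1\|\in[0.95,1.05]$, the gap is below $1$, so the instance rescales to any $S\ge400$. Here $\nabla F_\lambda(w)=\frac23(w-v_1)$, so every $\epsilon$-stationary point opens link $1$. The bound follows from (14). ∎

## Appendix E: Auxiliary Lemmas

We use three standard concentration results.

**Fact 1** (Freedman's inequality, in the form given by the supermartingale of Tropp, 2011). *Let $X_t\in\mathbb R^k$ be martingale differences with $\|X_t\|\le B$, and let $0<\eta\le1/B$. With probability at least $1-(k+1)e^{-x}$, for all $T$,*
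$$\Big\|\sum_{t\le T}X_t\Big\|\le\eta\sum_{t\le T}\mathbb E_t\|X_t\|^2+x/\eta.$$
*In particular, adapted variables $X_t\in[0,B]$ satisfy $\sum_{t\le T}X_t\le2\sum_{t\le T}\mathbb E_tX_t+Bx$ for all $T$, with probability at least $1-2e^{-x}$.*

**Fact 2.** *Let $W_1,\dots,W_b$ be independent centered vectors with $\|W_j\|\le B$ and $\frac1b\sum_j\mathbb E\|W_j\|^2\le v$. For $x\ge1$, with probability at least $1-2e^{-x}$, both*
$$\Big\|\frac1b\sum_jW_j\Big\|\qquad\text{and}\qquad\sup_{\|u\|\le1}\frac1b\sum_j\big(|\langle W_j,u\rangle|-\mathbb E|\langle W_j,u\rangle|\big)$$
*are at most $C(\sqrt{vx/b}+Bx/b)$.*

Symmetrization and contraction (Ledoux and Talagrand, 1991) bound both expectations by $4\sqrt{v/b}$. The deviation bound is Talagrand's inequality for independent summands (Klein and Rio, 2005).

**Fact 3** (Matrix Chernoff; Tropp, 2012). *Suppose independent, identically distributed $d\times d$ matrices have mean $T\succ0$ and lie between $0$ and $BT$. The average of at least $CBx$ of them lies between $T/2$ and $2T$ with probability at least $1-2de^{-x}$.*

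**Lemma 4.** *A probe satisfying (2) with high probability can be implemented with $O(\Lambda)$ queries.*

*Proof.* Draw $\lceil C\Lambda\rceil$ independent vectors $u_j\sim N(0,V^{-1})$. Forward differences of $h_i$ at $a$ and $a'$ along $u_j/\|u_j\|$ estimate $\langle A,u_j\rangle$ within $4\nu\|u_j\|$. Let $\alpha$ be the root mean square of these estimates.

By chi-squared tail bounds, with high probability the root mean square of the exact products lies in $[\frac12,2]\cdot\|A\|_{V^{-1}}$, and that of the $\|u_j\|$ is at most $2\sqrt d$. The finite differences then change $\alpha$ by at most $8\nu\sqrt d\le\varphi/2$. Return $l=2\alpha+2\varphi$. ∎

**Lemma 5.** *With $\tilde O(nd)$ queries one can find, with high probability, a point $a$ with $H_s(a)\le1/(8\kappa^2)$. The point mass at $a$ and the vector $\hat\nabla h(a)$ meet the specification of Reset.*

*Proof.* This is the argument of Xiao and Zhang (2014) with a bias term. Drop the subscript $s$. An epoch starts at $y_0$ and takes $\lceil1000\kappa\rceil$ steps $y_{t+1}=\mathrm{Prox}_{\eta\psi}(y_t-\eta v_t)$, where $\eta=1/(100\kappa)$ and, for a uniform index $i$,
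$$v_t=\hat\nabla h(y_0)+\hat\nabla h_i(y_t)-\hat\nabla h_i(y_0)=\nabla h(y_t)+\zeta_t+b_t.$$
Here $\|b_t\|\le3\nu$ and $\mathbb E_t\zeta_t=0$. By (3), $\mathbb E_t\|\zeta_t\|^2\le8\kappa(H(y_t)+H(y_0))$. Proximal optimality and smooth convexity give
$$H(y_{t+1})\le\frac{\|y_t-y^*\|^2-\|y_{t+1}-y^*\|^2}{2\eta}-\frac{\|y_{t+1}-y_t\|^2}{4\eta}-\frac{\|y_{t+1}-y^*\|^2}2-\langle\zeta_t+b_t,y_{t+1}-y^*\rangle.$$
By Young's inequality, the last three terms have conditional mean at most $0.08(H(y_t)+H(y_0))+4.5\nu^2$. Summing shows that the average $\bar y$ of the new iterates satisfies $\mathbb EH(\bar y)\le\frac12H(y_0)+5\nu^2$.

Start from $x_0$ if $s=0$, where $H\le\Delta$, and from $\bar y_{s-1}$ otherwise, where $H\le3$. After $O(\Lambda)$ epochs, each costing $O(nd)$, the expected gap is at most $11e^{-2\Lambda}$. Markov's inequality gives the first claim. By (3), it implies $\|a-y^*\|\le1/(2\kappa)$. Hence $\|\nabla h_i(a)-\nabla h_i(y^*)\|\le1$ for all $i$, and the point mass at $a$ is an anchor. The gradient error is at most $\nu\le\delta/(3J)$. ∎

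## References

- Allen-Zhu, Z., Hazan, E. (2016). Optimal black-box reductions between optimization objectives. *NeurIPS*.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Cohen, M., Musco, C., Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- Cohen, M., Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Condat, L., Richtárik, P. (2025). Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737.
- Davis, D., Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Gu, B., Wei, X., Zhang, H., Chang, Y., Huang, H. (2024). Obtaining lower query complexities through lightweight zeroth-order proximal gradient algorithms. arXiv:2410.02559.
- Hazan, E., Agarwal, A., Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69.
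- Ji, K., Wang, Z., Zhou, Y., Liang, Y. (2019). Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*.
- Kapralov, M., Lee, Y. T., Musco, C., Musco, C., Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.
- Klein, T., Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Lan, G., Yang, Y. (2019). Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. *SIAM J. Optim.* 29.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lin, H., Mairal, J., Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.
- Nemirovski, A., Onn, S., Rothblum, U. (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
- Peng, Y., Tang, Z., Jia, W. (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
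- Spielman, D., Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Xia, Y., Yuan, X.-T. (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Xiao, L., Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.* 24.
- Zhang, S., Tang, Y. (2026). ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056.
- Zhang, S., Tang, Y. (2027). ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096.
- Zhou, D., Xu, P., Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
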